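# Mode regression in polynomial time without unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time estimator for the linear conditional mode model. The conditional density of the error must have three bounded derivatives and a global maximum at zero with a uniform quadratic margin. Otherwise it may be multimodal, heavy tailed, and dependent on the regressors in any way. For every bounded distribution of the regressors, the truncated prediction error is of the optimal order $n^{-2/7}$, up to a factor polynomial in the number of regressors, in $\log n$, and in the logarithm of a bound on the regressors and coefficients. If the regressors are also well conditioned and the sample is polynomially large, the global maximum of the Kemp–Santos Silva objective can be found in polynomial time with high probability. Time is counted in real arithmetic, and the degrees of the polynomials depend on the smoothness and margin bounds. This dependence cannot be removed if sparse noisy parities are hard to learn.

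*JEL classification code:* C13, C14, C63.

*Key words:* Ellipsoid method, Gaussian quadrature, Global optimization, Multimodal errors.

## 1. INTRODUCTION

Linear models for a conditional mean or quantile are fitted by convex optimization. The linear model for the conditional mode, introduced by Lee (1989, 1993), is fitted by maximizing a function that can have many local maxima. Kemp and Santos Silva (2010) showed that the global maximizer is consistent and asymptotically normal without symmetry or homoskedasticity. Their formal assumptions do not even require unimodality: the regression function need only be the *highest* point of each conditional density.

They also pointed out that their algorithm need not find the global maximum. A grid search finds it, but at a cost exponential in the number $p$ of regressors. It is therefore natural to ask whether the restriction that identifies the model also makes it computable. The highest peak may hold one per cent of the probability, and the rest may lie along rival regression planes, arbitrarily far away. Least squares and median regression then provide no useful starting value.

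In this paper we show that a uniform version of the identifying restriction is enough. Our main result is an estimator whose cost is polynomial in $p$ and nearly linear in the sample size $n$. Its error is of order $n^{-2/7}$, up to logarithms and a polynomial in $p$. The regressors need only be bounded, and the bound enters through its logarithm. The degrees of the polynomials depend on the smoothness of the error density and on the margin by which its highest peak wins, but not on the accuracy sought. Under moment conditions on the regressors, and in polynomially large samples, we then compute the Kemp–Santos Silva estimator itself. These results concern computational complexity; the exponents we obtain are far too large for practical use.

Section 2 reviews earlier work. Section 3 describes the method and states the main results. Section 4 gives a conditional lower bound on the exponent, and Section 5 concludes. All proofs are in the Appendix.

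## 2. KERNEL MODE REGRESSION AND ITS COMPUTATION

Let $\phi$ be the standard normal density and $\phi_\delta(t)=\delta^{-1}\phi(t/\delta)$. The estimator $\hat\beta_n$ of Kemp and Santos Silva (2010) maximizes

$$Q_n(\beta)=n^{-1}\sum_{i=1}^n\phi_{\delta_n}(y_i-x_i'\beta). \tag{1}$$

They start from least squares and lower the bandwidth gradually, while Yao and Li (2014) use an EM algorithm. Neither procedure comes with a global guarantee. Ota, Kato and Hara (2019) and Zhang, Kato and Ruppert (2023) avoid (1) by extracting the mode from quantile regressions. This requires linear conditional quantiles, which a linear mode does not imply.

The closest computational guarantees come from robust regression, and are of three kinds.

- Diakonikolas, Park and Tzamos (2021) and Chen, Koehler, Moitra and Yau (2021) allow general regressors, but need a majority of uncontaminated responses.
- Karmalkar, Klivans and Kothari (2019), Raghavendra and Yau (2020) and Bakshi et al. (2024) need only a minority, but they return a list and require certificates of anti-concentration for the regressors.
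- Diakonikolas, Karmalkar, Park and Tzamos (2023) and Compton and Schramm (2026) take the errors to be independent of the regressors.

None of these covers the model of Section 3. Dependence between errors and regressors is a real obstacle. With Gaussian regressors and a fixed fraction of regressor-dependent contamination, Diakonikolas et al. (2026) show that consistent estimation is possible, but that efficient statistical query algorithms cannot achieve it. Theorem 1 shows that the restriction on the mode removes this obstacle.

## 3. MODE REGRESSION FOR MULTIMODAL DATA

### 3.1. Motivation

As in the moment relaxations of Lasserre (2001), replace $\beta$ by the vector $\theta$ of its monomials up to a fixed degree, and let $\theta$ vary freely. For each $x$, a trial $\theta$ assigns values to the powers of $z=x'\beta$, as though they were the moments of a distribution. For the true $\theta$, that distribution is a point mass at the conditional mode.

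We look for a polynomial in $z$, with coefficients depending on the observed response, that is non-positive under the trial $\theta$ and has positive expectation at the truth. A sum of such polynomials defines a hyperplane separating the trial value from the true one.

Gaussian quadrature supplies these polynomials. Suppose the trial distribution is dispersed. If its quadrature nodes are far apart, it proposes too many locations for the mode, since each must attract a fixed share of the probability of $y$. If two nodes are close, a polynomial weight concentrates the distribution near them. Weighting against that location and repeating the argument yields a second location, and the two cannot both be the global mode.

The remaining case is a trial distribution that stays concentrated even after weighting by the squared distance from its mean. Here the first-order condition for (1) provides the separation. A quartic term absorbs its Taylor remainder, however distant the true mode may be. This is why the degree need not grow with the accuracy.

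### 3.2. Model framework

Let

$$y_i=x_i'\beta_0+\varepsilon_i,\qquad x_i\in R^p,\quad i=1,\dots,n, \tag{2}$$

with $n\ge3$. Since the regressors may be collinear, we measure accuracy by

$$d(\beta)=\left(\mathrm E\min\{1,(x'\beta-x'\beta_0)^2\}\right)^{1/2},$$

where the expectation is over a new draw of $x$.

We count operations on exact real numbers. An operation is an arithmetic step, a comparison, a square root, an exponential or a logarithm. We also count as one operation the extraction of the zeros of a real-rooted polynomial whose degree depends only on the constant $A$ below. Rounding error is not analysed.

### 3.3. Main results

#### 3.3.1. Arbitrary bounded regressors

The following assumptions involve two known numbers, $A\ge1$ and $b\ge1$.

**A1** *Sampling.* The pairs $(\varepsilon_i,x_i)$ are iid.

**A2** *Magnitudes.* $|\beta_0|\le2^b$ and $|x_i|\le2^b$, where $|\cdot|$ is the Euclidean norm.

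**A3** *Conditional Density.* For every $x$, the error has a three times differentiable conditional density $f(\cdot|x)$ such that, for all $t$:

(i) $|f^{(l)}(t|x)|\le A$ for $l=0,1,2,3$;

(ii) $f(0|x)-f(t|x)\ge A^{-1}\min\{t^2,1\}$.

Part (i) of A3 is the smoothness condition of Kemp and Santos Silva (2010). Part (ii) strengthens their strict maximum and curvature conditions by making them uniform. Nothing is assumed about the number of other peaks, the moments of the error, or continuity in $x$.

**Theorem 1** *Under A1–A3, let $\Gamma=2pb\log n$. There is a constant $C=O(A^9)$, depending only on $A$, and an estimator $\tilde\beta_n$ computable in at most $n\Gamma^C$ operations, such that with probability at least $1-1/n$,*

$$d(\tilde\beta_n)\le\Gamma^C\,n^{-2/7}.$$

For fixed $A$, any accuracy $\epsilon$ is thus reached with time and sample size polynomial in $p$, $b$ and $1/\epsilon$. With three derivatives, the exponent $2/7$ cannot be improved even for a single location parameter (Tsybakov, 1990).

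#### 3.3.2. The global maximum of the kernel objective

To compute $\hat\beta_n$ itself we add two assumptions.

**B1** *Distribution of x.* $|x_i|\le A\sqrt p$ and, for every unit vector $\lambda$, $\mathrm E(x_i'\lambda)^2\ge1/A$ and $\mathrm E|x_i'\lambda|^3\le A$.

**B2** *Parameter Space and Bandwidth.* $B=\{\beta:|\beta|\le2^b+1\}$ and $\delta_n=n^{-\kappa}$, where $0<\kappa<1/5$.

Assumption B1 allows an intercept and dummy variables. Assumption B2 includes the range $1/7<\kappa<1/5$ in which Kemp and Santos Silva prove asymptotic normality.

**Theorem 2** *Under A1–A3 and B1–B2 there is a constant $C'$, depending only on $A$ and $\kappa$, such that the following holds with probability at least $1-2/n$ whenever $n\ge(2pb)^{C'}$. The function $Q_n$ has a unique maximizer $\hat\beta_n$ over $B$. Moreover, for every $l$, projected gradient ascent from $\tilde\beta_n$ comes within $(1-\tfrac14A^{-4})^l$ of $\hat\beta_n$ in $l$ steps of $O(np)$ operations each.*

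### 3.4. Implementation issues

The estimator, defined in Appendix A.1, runs the ellipsoid method in the space of $\theta$. Each step uses a fresh batch of observations, from which a few points of high leverage are deleted. The candidates visited are then compared by evaluating (1) on held-out data.

Because A3 is conditional on $x$, unbounded regressors can be handled by discarding observations with $|x_i|>2^b$. Theorem 1 applies to those that remain, and $d^2$ increases by at most $\Pr\{|x|>2^b\}$.

Theorem 1 also covers the fixed-bandwidth targets that lie between the mean and the mode. Suppose that $\mathrm E[\phi(\varepsilon)-\phi(\varepsilon-t)|x]\ge A^{-1}\min\{t^2,1\}$ for all $t$ and $x$. Adding independent standard normal noise to each response then gives a model satisfying A3, even if $\varepsilon$ has no density.

## 4. A LOWER BOUND ON THE EXPONENT

In the *$m$-sparse noisy parity problem*, an unknown set $I\subset\{1,\dots,p\}$ of size $m$ must be recovered from independent pairs $(v,\zeta)$. The vector $v$ is uniform on $\{-1,1\}^p$, and $\zeta$ equals $\prod_{j\in I}v_j$ with its sign reversed independently with probability $1/4$. It is widely conjectured that this takes $p^{\Omega(m)}$ operations. The algorithm of Valiant (2015), for example, improves on enumeration only by a constant factor in the exponent.

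**Theorem 3** *Each parity observation can be converted, by a randomized procedure using $O(p)$ operations, into an observation from a model satisfying A1–A3 and B1 with $A=O(m^4)$ and $b=p$. In that model, any $\beta$ with $d(\beta)<1/4$ reveals $I$ by rounding.*

*Consequently, suppose the conjecture holds in our model of computation. If an estimator attains $d<1/4$ with probability $2/3$ in $O_A((pb)^{e(A)})$ operations under these assumptions, then $e(A)=\Omega(A^{1/4})$.*

Subject to the conjecture, the best exponent therefore lies between two fixed powers of $A$.

## 5. CONCLUDING REMARKS

A smooth conditional density whose highest peak wins by a uniform margin suffices for mode regression in polynomial time, whatever the bounded distribution of the regressors. Neither unimodality nor a majority of observations near the regression plane is needed.

It remains open to determine the exact growth of the exponent in $A$, and to find a practical algorithm with a similar guarantee. Vector responses would need a further idea, since our quadrature argument is one-dimensional.

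## APPENDIX

We use two standard inequalities for independent variables $X_i$. Each holds with probability at least $1-e^{-\ell}$.

- *Hoeffding:* if $|X_i|\le s_i$, then $\sum(X_i-\mathrm EX_i)\ge-(2\ell\sum s_i^2)^{1/2}$.
- *Bernstein:* if $|X_i-\mathrm EX_i|\le s$, then $\sum(X_i-\mathrm EX_i)\ge-(2\ell\sum\mathrm{Var}X_i)^{1/2}-s\ell$.

### A.1 Proof of Theorem 1

Lemmas 1–3 construct a separating polynomial from one observation. We then define the estimator. Lemma 4 shows that its cuts are valid until a good candidate has been visited, and Lemma 5 justifies the final selection.

Set

$$r=\frac1{128A^2},\quad w=\frac r{4A},\quad \gamma=\frac{wr^2}{4A},\quad \sigma=\frac{w\sqrt\gamma}9,\quad \alpha=\frac\sigma A,\quad c=\frac{\min\{\alpha,\gamma\}}8,$$

$$N=\lceil4/\alpha\rceil,\quad j=2+2N\lceil\log_4(80r/\sigma)\rceil,\quad k=j+N,\quad K=2k+2.$$

Then $\sigma\le r/36$ and $A\le K=O(A^9)$.

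Call a random variable $y$ *admissible at $z$* if $y-z$ has a density $f$ satisfying A3. Such a density has $f(0)\ge1/A$, $f'(0)=0$ and $f''(0)\le-2/A$.

**Lemma 1** *Let $y$ be admissible at $z$. Then $\Pr\{|y-z|\le\sigma\}\ge\alpha$. If $|a-z|\le w$ and $|a-a_*|\ge r$, then*

$$\Pr\{|y-a|\le w\}-\Pr\{|y-a_*|\le w\}\ge\gamma.$$

**Proof.** For $|t|\le2w$, Taylor's theorem gives $f(t)\ge f(0)-r^2/(8A)\ge1/(2A)$. This proves the first claim. The window around $a$ lies within $2w$ of $z$. The window around $a_*$ lies at least $r-2w\ge r/2$ from $z$, where the density is at most $f(0)-r^2/(4A)$. The difference is at least $2w\cdot r^2/(8A)=\gamma$. ■

For a polynomial $g$, write $\bar g(z)=(2\sigma)^{-1}\int_{z-\sigma}^{z+\sigma}g(t)\,dt$, which is a polynomial of the same degree. If $s$ is a sum of squares of polynomials of degree at most $l$, then

$$s(t)\le\left(4\max\{1,|t-z|/\sigma\}\right)^{2l}\,\bar s(z)\qquad\text{for all }t,z. \tag{3}$$

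To see this, expand each polynomial in Legendre polynomials on $[z-\sigma,z+\sigma]$ and apply the Cauchy–Schwarz inequality. The $i$th Legendre polynomial at $\xi$ is bounded in absolute value by $(2\max\{1,|\xi|\})^i$, and $\sum_{i=0}^l(2i+1)\le4^l$.

The next lemma is the core of the proof. Its tools, the quadrature nodes and the Christoffel–Darboux kernel, are classical (Szegő, 1975). The functional $\Lambda$ need not be positive.

**Lemma 2** *Let $\Lambda$ be a linear functional on polynomials of degree at most $2k$, with $\Lambda(1)=1$ and $|\Lambda(z^2)-\Lambda(z)^2|\ge(32r)^2$. One can construct a non-zero sum of squares $s$ and, for each real $y$, a polynomial $h_y$, all of degree at most $2k$, such that:*

*(i) $\Lambda(\bar h_y)\le0$ for every $y$;*

*(ii) $|h_y(t)|\le s(t)$ for all $y$ and $t$;*

*(iii) $\mathrm E\,\bar h_y(z)\ge c\,\bar s(z)$ whenever $y$ is admissible at $z$.*

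**Proof.** Put $L(g)=\Lambda(\bar g)$. If $L(q^2)\le0$ for some non-zero $q$ of degree at most $k$, take $h_y=s=q^2$. Otherwise $L(q_1q_2)$ is an inner product on such polynomials. The quantity $L(t^2)-L(t)^2=\Lambda(z^2)-\Lambda(z)^2+\sigma^2/3$ is then positive, so the hypothesis gives

$$L((t-a)^2)\ge(32r)^2\qquad\text{for every }a. \tag{4}$$

Let $W$ be the square of a non-zero polynomial of degree at most $j$. Let $P$ be the monic polynomial of degree $N$ with $L(WPq)=0$ whenever $\deg q<N$. Its zeros are real and simple. Indeed, otherwise $P=q\cdot((t-a)^2+e^2)$ for some real $a,e$, which gives $L(WPq)>0$. Call the zeros $t_1<\dots<t_N$.

*Step 1: all gaps between zeros are at least $8\sigma$.* Choose constants $c_i$ so that $\pi_i(t)=c_iP(t)/(t-t_i)$ has $L(W\pi_i^2)=1$. For $i\ne l$, the product $\pi_i\pi_l$ is $P$ times a polynomial of degree $N-2$, so $L(W\pi_i\pi_l)=0$. Write $\pi=(\pi_1,\dots,\pi_N)$.

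Given $y$, let $t_i$ be the nearest zero, taking the smaller in a tie. Let $\omega(t)\in R^N$ have $i$th entry zero and other entries $c_l/(t-t_l)$. Let $\Pi_y$ be the orthogonal projection onto the plane spanned by $\omega(y)$ and the $i$th coordinate vector. Define

$$s=W|\pi|^2,\qquad h_y=W\left(|\Pi_y\pi|^2-\tfrac2N|\pi|^2\right).$$

Then $L(h_y)=\operatorname{tr}\Pi_y-2=0$, and (ii) holds.

Suppose that $|t-y|\le2\sigma$. Since $|y-t_l|\ge4\sigma$ for $l\ne i$, and $\omega_l(y)-\omega_l(t)=\omega_l(t)(t-y)/(y-t_l)$, we have

$$|\pi(t)-\Pi_y\pi(t)|\le|P(t)|\,|\omega(t)-\omega(y)|\le\tfrac12|\pi(t)|.$$

Hence $|\Pi_y\pi(t)|^2\ge\frac34|\pi(t)|^2$. If $|t-z|\le\sigma$, Lemma 1 shows that $|t-y|\le2\sigma$ with probability at least $\alpha$. Therefore $\mathrm Eh_y(t)\ge(3\alpha/4-2/N)s(t)\ge\alpha s(t)/4$. Averaging over $t$ gives (iii).

*Step 2: two consecutive zeros are less than $8\sigma$ apart.* Write them as $a\pm e$ and put $q=P/((t-a)^2-e^2)$. From $L(WPq)=0$ we obtain

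$$L\left(Wq^2(t-a)^2\right)\le16\sigma^2L(Wq^2). \tag{5}$$

Apply the construction first with $W=1$. Unless Step 1 finishes the proof, it gives a centre $a$ and a square $g=q^2$ satisfying (5). Apply it again with $W=(t-a)^{2j}$. Unless Step 1 finishes the proof, it gives a centre $a_*$ and a square $g_*=(t-a)^{2j}q_*^2$, where $\deg q_*=N-2$ and $L(g_*(t-a_*)^2)\le16\sigma^2L(g_*)$.

*Step 3: $|a-a_*|\ge r$.* Rescale so that $L(g)=L(g_*)=1$. Let

$$\Delta_y=\mathbf 1[|y-a|\le w]-\mathbf 1[|y-a_*|\le w],\qquad U=\frac{\gamma(t-a)^2}{32\sigma^2},\qquad U_*=\frac{\gamma(t-a_*)^2}{32\sigma^2},$$

and define

$$h_y=g\,(\Delta_y+U-\gamma/2)+g_*(-\Delta_y+U_*-\gamma/2),\qquad s=g\,(2+U)+g_*(2+U_*).$$

Under $L$ the terms in $\Delta_y$ cancel, and $L(gU)$ and $L(g_*U_*)$ are at most $\gamma/2$. This gives (i), and (ii) is immediate.

Fix $t$ with $|t-z|\le\sigma$. If $U(t)\le2$, then $|a-z|\le\sigma+8\sigma/\sqrt\gamma\le w$. By Lemma 1, the first bracket in $h_y$ then has expectation at least $U+\gamma/2$. If $U(t)>2$, that bracket is at least $U-3/2$. In both cases its expectation is at least $\gamma(2+U)/8$. The second bracket is treated symmetrically, and (iii) follows.

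*Step 4: $|a-a_*|<r$.* Put $v=(t-a)/(4r)$. Rescale so that $g_*=v^{2j}q_*^2$ and $\max_{|v|\le1}q_*^2=1$. The triangle inequality for the inner product gives

$$L(g_*(t-a)^2)\le(r+4\sigma)^2L(g_*)\le4r^2L(g_*),$$

that is, $L((4v^2-1)g_*)\le0$. By (4), $L(v^2)\ge64$. Hence (i) and (ii) hold for

$$h_y=(4v^2-1)g_*+64-v^2,\qquad s=(4v^2+1)g_*+64+v^2.$$

For (iii), it suffices to show that

$$2h_y-s=(4v^2-3)g_*+64-3v^2$$

has a non-negative average over $|t-z|\le\sigma$. Put $\nu=|z-a|/(4r)$. On this interval $|v|$ differs from $\nu$ by at most $1/16$.

If $\nu\le4$, then $3v^2\le50$, while $(4v^2-3)g_*\ge-3$ everywhere. The expression is therefore positive.

If $\nu>4$, then $\sqrt\nu\le|v|\le2\nu$, so $(4v^2-3)v^{2j}\ge13\nu^j$ and $3v^2\le12\nu^2$. Apply (3) to $q_*^2$ at a point where $|v|\le1$ and $q_*^2=1$. By the choice of $j$,

$$\overline{q_*^2}(z)\ge(20\nu r/\sigma)^{-2N}\ge\nu^{2-j}.$$

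The average is thus at least $13\nu^2-12\nu^2>0$. ■

We now treat every functional, including concentrated ones. For $0<\delta\le1$, let $\psi_\delta=-\phi_\delta'$, the estimating function of (1).

**Lemma 3** *Let $\Lambda$ be a linear functional on polynomials of degree at most $K$, with $\Lambda(1)=1$. Put $a=\Lambda(z)$, $u=z-a$ and $\mu_l=\Lambda(u^l)$.*

*(a) Suppose $2A^4\mu_4\le\mu_2$, and let $H_y(z)=2Au\,\psi_\delta(y-a)+2A^4u^4-u^2$. Then $\Lambda(H_y)\le0$ for every $y$. If $y$ is admissible at $z$, then*

$$\mathrm EH_y(z)\ge u^2+u^4-A^4\delta^4.$$

*(b) Otherwise, one can construct polynomials $S$ and $H_y$ of degree at most $K$, with $\Lambda(H_y)\le0$ and $|H_y|\le S$ for every $y$. If $|z|\le4^b$ and $y$ is admissible at $z$, then*

$$\mathrm EH_y(z)\ge cS(z)\ge u^2.$$

*Their coefficients are bounded by $(1+a^2+|\mu_2|)\exp\{O(K(b+\log A))\}$.*

**Proof.** (a) Since $\Lambda(u)=0$, we have $\Lambda(H_y)=2A^4\mu_4-\mu_2\le0$. Integration by parts gives $\mathrm E\psi_\delta(y-a)=\int\phi_\delta(t)f'(t-u)\,dt$. This differs from $f'(-u)$ by at most $A\delta^2/2$. In turn, $f'(-u)$ differs from $-uf''(0)$ by at most $Au^2/2$. Hence

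$$u\,\mathrm E\psi_\delta(y-a)\ge\frac{2u^2}A-\frac{A|u|^3}2-\frac{A\delta^2|u|}2\ge\frac{u^2}A-\frac{A^3}8(u^4+\delta^4),$$

where the last step uses the arithmetic–geometric mean inequality twice. The claim follows.

(b) If $\mu_2\le0$, take $H_y=S=u^2/c$. If $\mu_2>0$, let $W_1=u^2$ and $W_2=u^2+\mu_2$. Define $\Lambda_i(g)=\Lambda(W_ig)/\Lambda(W_i)$ and $V_i=\Lambda_i(z^2)-\Lambda_i(z)^2$. Then

$$V_1=\frac{\mu_4}{\mu_2}-\frac{\mu_3^2}{\mu_2^2},\qquad V_2=\frac{\mu_4}{2\mu_2}+\frac{\mu_2}2-\frac{\mu_3^2}{4\mu_2^2}.$$

It follows that $4V_2-V_1=\mu_4/\mu_2+2\mu_2>1/(2A^4)=8(32r)^2$. So Lemma 2 applies to at least one $\Lambda_i$.

Multiply the resulting $s$ and $h_y$ by a common positive factor so that $\bar s(0)=c^{-1}(4+4^{b+1}/\sigma)^{2k}$. Averaging (3) over $|t|\le\sigma$ shows that $c\bar s(z)\ge1$ for $|z|\le4^b$. Take $S=W_i\bar s$ and $H_y=W_i\bar h_y$. The required inequalities follow from Lemma 2 and $W_i\ge u^2$.

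Finally, (3) gives $|h_y|\le s\le16^k\bar s(0)$ on $[-\sigma,\sigma]$. A polynomial of degree $2k$ that is bounded by one on this interval has coefficients at most $2^{O(k)}\sigma^{-2k}$. This gives the coefficient bound. ■

**The estimator.** Let $D=\binom{p+K}K$, and index the coordinates of $\theta\in R^{D-1}$ by the non-constant monomials in $\beta$ of degree at most $K$. For a polynomial $F(\beta)$ of degree at most $K$, let $F[\theta]$ be the affine function obtained by replacing each monomial by its coordinate.

Let $\beta(\theta)$ be the vector of coordinates of degree one. Let $\theta_0$ be the vector of monomials of $\beta_0$, so that $F[\theta_0]=F(\beta_0)$. With $\Theta=D2^{bK}$ we have $|\theta_0|+1\le\Theta$.

Each pair $(\theta,x)$ defines a functional $\Lambda(g)=g(x'\beta)[\theta]$, for which $a=x'\beta(\theta)$. Consider the polynomials $H_y(x'\beta)$ and $S(x'\beta)$ that Lemma 3 provides when $|\theta|\le\Theta$, $|x|\le2^b$ and $\delta\ge n^{-1/7}$. Since $|\psi_\delta|\le\delta^{-2}/4$, their coefficient vectors have norm at most a number $M\ge\Theta$ with $\log M=O(K(b+\log(Anp)))$. Set

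$$J=\lceil2D^2\log(nM\Theta)\rceil,\quad n_0=\lfloor n/(2J)\rfloor,\quad \delta=n_0^{-1/7},\quad \ell=\log(5n^2),\quad \eta=c^2/(8\ell).$$

If $n<4J$, return zero. The theorem is then trivial, because $d\le1$ and $J\le\Gamma^{O(K)}$.

Otherwise start from the ball $|\theta|\le\Theta$ and perform $J$ steps of the ellipsoid method. A step retains a half-space whose boundary passes through the current centre, and encloses the retained half of the ellipsoid in a new ellipsoid. This takes $O(D^2)$ operations and multiplies the volume by at most $e^{-1/(2D)}$ (Grötschel, Lovász and Schrijver, 1988, Section 3.1).

If the centre $\theta$ has $|\theta|>\Theta$, retain a half-space containing the initial ball. If not, proceed as follows.

1. Record $\beta(\theta)$ as a candidate and take $n_0$ unused observations.
2. Apply Lemma 3 at each $x_i$, obtaining $H_{i,y_i}$. Let $T_a$ and $T_b$ be the sets of observations in cases (a) and (b). For $i\in T_b$, let $\xi_i\in R^D$ be the coefficient vector of $S_i(x_i'\beta)$.
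3. Let $G=M^{-2}I_D+\sum_{i\in T_b}\xi_i\xi_i'$. While some $i\in T_b$ has $\xi_i'G^{-1}\xi_i>\eta$, delete the first such $i$ and update $G$.
4. Put $F(\beta)=\sum_{i\in T_a\cup T_b}H_{i,y_i}(x_i'\beta)$. If $F$ is constant, stop iterating. Otherwise retain $\{\vartheta:F[\vartheta]\ge F[\theta]\}$.

Finally, $\tilde\beta_n$ is the candidate that maximizes (1), computed with bandwidth $n^{-1/7}$ on the last $\lceil n/2\rceil$ observations. These are not used in any batch.

Item 3 is a form of the outlier removal of Dunagan and Vempala (2004). Diakonikolas, Park and Tzamos (2021) also combine a rescaling of the sample with the ellipsoid method.

**Lemma 4** *At most $J_0=\eta^{-1}D\log(nM^4)$ observations are deleted in a step. Put*

$$\epsilon^2=4\left(J_0+7A^4\ell^2n_0^{3/7}\right)/n_0.$$

*If $d(\beta(\theta))\ge\epsilon$ then, given the earlier batches, $F(\beta_0)\ge1$ with probability at least $1-3e^{-\ell}$.*

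**Proof.** A deletion multiplies $\det G$ by $1-\xi_i'G^{-1}\xi_i<e^{-\eta}$, and $M^{-2D}\le\det G\le(nM^2)^D$ throughout. This proves the first claim.

Condition on the regressors in the batch, which determine $T_a$ and the final $T_b$. The responses are then independent, and $y_i$ is admissible at $z_i=x_i'\beta_0$. Write $u_i=z_i-x_i'\beta(\theta)$ and $H_i=H_{i,y_i}(z_i)$.

*First, consider $T_b$.* Put $s_i=S_i(z_i)\ge0$, $\Sigma_1=\sum_{T_b}s_i$ and $\Sigma_2=\sum_{T_b}s_i^2$. Each $s_i$ is the inner product of $\xi_i$ with $(1,\theta_0)$, a vector of norm at most $M$. The stopping rule and the Cauchy–Schwarz inequality give $s_i^2\le\eta(1+\Sigma_2)$. Hence $\Sigma_2^2\le\eta(1+\Sigma_2)\Sigma_1^2$, and so $\Sigma_2\le1+\eta\Sigma_1^2$. By Hoeffding's inequality and Lemma 3(b),

$$\sum_{T_b}H_i\ge c\Sigma_1-\sqrt{2\ell\Sigma_2}\ge\frac c2\Sigma_1-\sqrt{2\ell}\ge\frac12\sum_{T_b}u_i^2-\sqrt{2\ell}. \tag{6}$$

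*Second, consider $T_a$.* We have $|\psi_\delta|\le\delta^{-2}/4$ and $\int\psi_\delta^2\le\delta^{-3}/4$. Thus $|H_i-\mathrm EH_i|\le A\delta^{-2}|u_i|$ and $\mathrm{Var}H_i\le A^3\delta^{-3}u_i^2$. By Young's inequality, the deviation allowed by Bernstein's inequality is at most

$$\frac12\sum_{T_a}u_i^2+A^3\ell\delta^{-3}+\sum_{T_a}u_i^4+(A\ell\delta^{-2})^{4/3}.$$

Lemma 3(a) and the choice $\delta=n_0^{-1/7}$ now give

$$\sum_{T_a}H_i\ge\frac12\sum_{T_a}u_i^2-3A^4\ell^2n_0^{3/7}. \tag{7}$$

*Third, remove the conditioning on the regressors.* A variable $X\in[0,1]$ satisfies $\mathrm Ee^{-X}\le e^{-\mathrm EX/2}$. Markov's inequality therefore gives, with probability at least $1-e^{-\ell}$,

$$\sum_{i=1}^{n_0}\min\{1,u_i^2\}\ge n_0\,d(\beta(\theta))^2/2-\ell.$$

The deletions reduce this sum by at most $J_0$. Together with (6) and (7), this yields

$$F(\beta_0)\ge n_0\epsilon^2/4-(\ell+J_0)/2-5A^4\ell^2n_0^{3/7}\ge1.\qquad■$$

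**Lemma 5** *Let $e_n=A\ell n^{-2/7}$. With probability at least $1-2Je^{-\ell}$, every candidate $\beta$ satisfies $d(\tilde\beta_n)\le A(d(\beta)+5e_n)$.*

**Proof.** Condition on the candidates and let $h=n^{-1/7}$. For a candidate $\beta$, put $d=d(\beta)$, $u=x'(\beta_0-\beta)$ and $X=\phi_h(\varepsilon)-\phi_h(\varepsilon+u)$. The selected candidate minimizes the held-out average $\bar X$.

By A3, $f(0|x)-f(-u|x)$ lies between $A^{-1}\min\{1,u^2\}$ and $A\min\{1,u^2\}$. Both $f*\phi_h-f$ and its derivative are bounded by $Ah^2/2$. Hence

$$d^2/A-Ah^2d\le\mathrm EX\le Ad^2+Ah^2d.$$

Also $|X|\le1/(2h)$ and $\mathrm E[X^2|x]\le A\min\{u^2h^{-3},h^{-1}\}$, so $\mathrm EX^2\le Ah^{-3}d^2$. Applying Bernstein's inequality in both directions gives, for all candidates,

$$d^2/A-3e_nd-2e_n^2\le\bar X\le Ad^2+3e_nd+2e_n^2.$$

Thus $\tilde d=d(\tilde\beta_n)$ satisfies $\tilde d^2\le3Ae_n\tilde d+A^2(d+2e_n)^2$, which implies the claim. ■

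**Completion of the proof.** The events in Lemmas 4 and 5 hold together with probability at least $1-5Je^{-\ell}\ge1-1/n$. Suppose that they hold and that every candidate has $d\ge\epsilon$.

At each step that uses data, $F[\theta]\le0$ by Lemma 3 and $F[\theta_0]\ge1$ by Lemma 4. The iteration therefore never stops early. The gradient of $F[\cdot]$ has norm at most $nM$, so every retained half-space contains the ball of radius $1/(nM)$ around $\theta_0$.

That ball has $(nM\Theta)^{-(D-1)}$ times the initial volume. The final ellipsoid has at most $(nM\Theta)^{-D}$ times the initial volume, which is a contradiction. Hence some candidate has $d<\epsilon$, and $d(\tilde\beta_n)\le A(\epsilon+5e_n)$.

Now $D\le(p+1)^K$, so $D$, $J$ and $J_0$ are at most $\Gamma^{O(K)}$. Since $n_0\ge n/(4J)$, the error bound follows.

For each observation, the constructions in Lemmas 2 and 3 use linear algebra in dimension at most $D$, and the zeros of at most two polynomials of degree $N$. Each deletion costs $n_0D^{O(1)}$ operations, and the selection costs $O(nJp)$. The total is at most $n\Gamma^{O(K)}$. ■

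### A.2 Proof of Theorem 2

Implied constants in this proof depend only on $A$ and $\kappa$. Let $Q_0(\beta)=\mathrm Ef(x'(\beta-\beta_0)|x)$ and $\rho=1/(3A^4)$.

First, for a unit vector $\lambda$, Hölder's inequality and B1 give $\Pr\{(x'\lambda)^2>1/(2A)\}\ge1/(8A^5)$. Therefore

$$A\,[Q_0(\beta_0)-Q_0(\beta)]\ge d(\beta)^2\ge\frac{\min\{1,|\beta-\beta_0|^2\}}{16A^6}. \tag{8}$$

If $|\beta-\beta_0|\le3\rho$, then A3 and B1 also give

$$A^2\ge-\lambda'\nabla^2Q_0(\beta)\lambda\ge2A^{-2}-A^2|\beta-\beta_0|\ge A^{-2}. \tag{9}$$

Second, fix a tolerance $\tau>0$ depending only on $A$. We claim that, if $C'$ is large enough, then with probability at least $1-1/n$,

$$\sup_B|Q_n-Q_0|\le\tau\qquad\text{and}\qquad\sup_B\|\nabla^2Q_n-\nabla^2Q_0\|\le\tau, \tag{10}$$

where $\|\cdot\|$ is the operator norm.

Both biases are $O(\delta_n)$ by A3(i) and B1. The function $Q_n$ and each entry of its Hessian are averages of iid terms. These terms have size $O(p\delta_n^{-3})$, variance $O(p^2\delta_n^{-5})$, and Lipschitz constant $O(p^{3/2}\delta_n^{-4})$ in $\beta$. It therefore suffices to bound their deviations by $\tau/(4p)$ on a net of $\exp\{O(p(b+\log(np)))\}$ points. By Bernstein's inequality, each such bound fails with probability at most $2\exp\{-\Omega(n^{1-5\kappa}/p^4)\}$. Since $\kappa<1/5$, a union bound proves (10).

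Third, choose $\tau$ small enough. By (8) and (10), every maximizer of $Q_n$ over $B$ is within $\rho$ of $\beta_0$. After enlarging $C'$, Theorem 1 and (8) put $\tilde\beta_n$ within $\rho$ of $\beta_0$ as well, with probability at least $1-1/n$.

The ball $B_*$ of radius $2\rho$ around $\tilde\beta_n$ then contains every maximizer and lies in $B$. By (9) and (10), the eigenvalues of $-\nabla^2Q_n$ on $B_*$ lie in $[1/(2A^2),2A^2]$. The maximizer is therefore unique.

The map $\beta\mapsto\beta+\nabla Q_n(\beta)/(2A^2)$, followed by projection onto $B_*$, fixes $\hat\beta_n$ and contracts distances on $B_*$ by the factor $1-1/(4A^4)$. The initial distance is at most $2\rho<1$. ■

### A.3 Proof of Theorem 3

Let $\tau=1/(2m^3)$, and let $\mu$ give probabilities $\frac14,\frac12,\frac14$ to $-1,0,1$. For integers $|a|\le m$, define

$$g_a(t)=(-1)^t(1+\tau at)/(1+\tau m),\qquad t\in\{-1,0,1\}.$$

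Then $|g_a|\le1$, and $g_a$ has mean zero under $\mu$. Convert a parity observation $(v,\zeta)$ as follows.

1. Draw $a$ uniformly from $\{-m,\dots,m\}$.
2. Draw the coordinates of $x$ independently, with $\Pr\{x_j=t\}=\mu(t)(1+v_jg_a(t))$.
3. With probability $(1+\zeta(-1)^ae^{-\tau a^2/2})/2$, set $Y=a$. Otherwise draw $Y$ afresh, uniformly from $\{-m,\dots,m\}$.
4. Let $y$ be $Y$ plus independent noise with density $f_0(t)\propto(1-4t^2)_+^4$.

Averaging over $v$ shows that $x$ has law $\mu^{\otimes p}$ and is independent of $a$. Given $(x,a)$, the $v_j$ are independent with means $g_a(x_j)$. Hence $\mathrm E[\zeta|x,a]=\frac12\prod_{j\in I}g_a(x_j)$.

Let $\beta_0$ be the indicator vector of $I$, and let $z=x'\beta_0$. For some $c(x)$ that does not depend on $a$,

$$\Pr\{Y=a|x\}=c(x)+\omega(-1)^{a+z}e^{\chi(a)},$$

where

$$\omega=\frac{(1+\tau m)^{-m}}{4(2m+1)}\ge\frac1{24m},\qquad\chi(a)=-\frac{\tau a^2}2+\sum_{j\in I}\log(1+\tau ax_j).$$

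Since $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$,

$$\chi(z)\ge\tau(z^2-1)/2,\qquad\chi(a)\le\tau\left(z^2-(a-z)^2\right)/2.$$

If $a\ne z$ has the same parity as $z$, then $(a-z)^2\ge4$, so $e^{\chi(z)}-e^{\chi(a)}\ge e^{-\tau/2}-e^{-2\tau}\ge\tau/2$. If the parities differ, the term for $a$ is negative. In both cases

$$\Pr\{Y=z|x\}-\Pr\{Y=a|x\}\ge\omega\tau/2\ge1/(96m^4).$$

The integer translates of $f_0$ do not overlap. Also, $f_0$ has three bounded derivatives, $f_0(0)\ge1$, and $f_0(0)-f_0(t)\ge4t^2f_0(0)$ for $|t|\le1/2$. Hence A3 holds with $A=O(m^4)$. Moreover $|x|\le\sqrt p$, and $\mathrm E(x'\lambda)^2=1/2$ and $\mathrm E(x'\lambda)^4\le3/4$ for unit $\lambda$. This gives B1, and A2 with $b=p$.

Suppose some coordinate $j$ of $\beta-\beta_0$ is at least $1/2$ in absolute value. Given the other regressors, at least one of the values $x_j=\pm1$ makes $|x'(\beta-\beta_0)|\ge1/2$. This has probability at least $1/4$, so $d(\beta)\ge1/4$. Rounding any $\beta$ with $d(\beta)<1/4$ therefore returns $\beta_0$.

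An estimator as in the statement would thus solve the parity problem in $O_A(p^{2e(A)+1})$ operations, with $m$ of order $A^{1/4}$. The conjecture then forces $e(A)=\Omega(A^{1/4})$. ■
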